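# The Sharp Error Rate of FedFisher for Wide Two-layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

One-shot federated learning (FL) asks a server to build a global model from a single message per client. `FedFisher` does this by combining the local models through their Fisher information matrices. For two-layer ReLU networks of width $m$, Jhunjhunwala, Wang and Joshi (2024) bounded the error of this aggregation by $O(N^9/(\lambda_0^8\delta^4\kappa^2m))$. Here $N$ is the sample size, $\lambda_0$ the least eigenvalue of the limiting Gram matrix, $\delta$ the failure probability and $\kappa$ the initialization scale. In this work, we determine the worst-case order of this error. First, we prove a guarantee for the same algorithm that applies from width $\tilde\Omega(N^3/(\lambda_0^4\kappa^2))$ and is polylogarithmic in $1/\delta$. Next, we show that the error is $\tilde O(N/(\lambda_0^4\kappa^2m))$ once $m=\tilde\Omega(N^5/(\lambda_0^4\kappa^2))$. Finally, we prove a lower bound for these widths that matches in $N$, $\lambda_0$, $\kappa$ and $m$ simultaneously, up to logarithmic factors that do not involve $m$.

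## 1 Introduction

In FL, $M$ clients train a common model $f(W,\cdot)$ without pooling their data. We index the $N=Mn$ samples $(x_k,y_k)\in\mathbb R^p\times\mathbb R$ by $k\in[N]$, and client $i$ holds those in a set $I_i$ of size $n$. The goal is to minimize

$$L(W)=\frac1M\sum_{i=1}^ML_i(W),\qquad L_i(W)=\frac1{2n}\sum_{k\in I_i}\big(f(W,x_k)-y_k\big)^2 .$$

Methods such as `FedAvg` (McMahan et al., 2017) use many rounds of communication, whereas *one-shot FL* (Guha et al., 2019) allows only one. One-shot methods include distillation (Zhang et al., 2022), neuron matching (Singh and Jaggi, 2020) and curvature-weighted merging (Matena and Raffel, 2022).

`FedFisher` (Jhunjhunwala et al., 2024) belongs to the last group and comes with a guarantee for two-layer ReLU networks. After $K$ local steps of size $\eta=O(\lambda_0/N^2)$, at width $m=\Omega(N^9/(\lambda_0^8\delta^4\kappa^2))$, the proof of their Theorem 1 gives

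$$L(W^*)\le O\Big((1-\eta\lambda_0/2)^K\,\frac N\delta\Big)+O\Big(\frac{N^9}{\lambda_0^8\delta^4\kappa^2m}\Big)\tag{1}$$

with probability $1-\delta$. Tao et al. (2026) recently analyzed a subsampled version of the same rule at width $\Omega(N^6/(\lambda_0^4\kappa^2\delta^3))$. Both analyses bound the number of activation patterns that change during aggregation. To our knowledge, no lower bound on the resulting error has been proved. This leads us to ask: *How large is the error of one-shot Fisher aggregation, and what causes it?*

**Our Contributions.** We answer both questions for wide two-layer networks, without changing the algorithm or restricting data heterogeneity.

- We reduce the factor $N^9\lambda_0^{-8}\delta^{-4}$ in (1) to $N\lambda_0^{-4}$, up to logarithms. With an additional term of order $m^{-2}$, the bound holds from width $\tilde\Omega(N^3/(\lambda_0^4\kappa^2))$ and for step sizes up to $1/(6n)$ (Theorem 1).
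- We show that the rate $N/(\lambda_0^4\kappa^2m)$ is attained, for every $M\ge2$, by a dataset in which each client sees a single label (Theorem 2).
- We derive both results from an expansion of the error at each sample. To leading order, the error comes from the sample's effect on its own activation pattern (Lemma 5).

## 2 The Algorithm: FedFisher

We recall the algorithm of Jhunjhunwala et al. (2024) for the squared loss.

**Local Training.** Every client starts at the same point $W_i(0)=W_0$ and runs

$$W_i(t+1)=W_i(t)-\eta\nabla(nL_i)(W_i(t)),\qquad \tilde W_i=W_i(K).$$

Thus $\eta$ is the step size for the summed loss, which is the convention behind the rate in (1).

**Local Fisher.** Client $i$ sends $\tilde W_i$ and its Fisher matrix

$$F_i=\frac1n\sum_{k\in I_i}\nabla f(\tilde W_i,x_k)\nabla f(\tilde W_i,x_k)^\top .$$

**Global Model.** These messages define a Laplace approximation of each local posterior. Among the modes of their product, the server selects

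$$W^*=\arg\min_W\Big\{\sum_{i=1}^M\|W-\tilde W_i\|^2\ :\ \sum_{i=1}^MF_i(W-\tilde W_i)=0\Big\}.\tag{2}$$

This is also the limit of their server-side gradient descent (GD), by their Lemma 1.

## 3 Theoretical Analysis for Two-layer Over-parameterized Networks

**Sources of Error.** Let $i(k)$ be the client holding sample $k$, and let $\tilde y_k=f(\tilde W_{i(k)},x_k)$. Then

$$f(W^*,x_k)-y_k=(\tilde y_k-y_k)+\mathcal E_k,\qquad \mathcal E_k:=f(W^*,x_k)-\tilde y_k .$$

The first term is the local optimization error. The second is the Laplace approximation error.

**Novelty of Analysis.** The error $\mathcal E_k$ comes from neurons whose activation at $x_k$ differs between the local and global models. Adding their contributions in absolute value gives only $\tilde O(N^4/(\lambda_0^4\kappa^2m))$, even with our improved bound on how far neurons move. We keep the signs. The displacement caused by the other samples then cancels on average between neurons with opposite output weights. The displacement caused by $x_k$ itself does not cancel, because it acts on only one side of the hyperplane $x_k^\perp$. To bound what remains, we prove an inequality for tangent features restricted to that hyperplane (Lemma 4).

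The network is

$$f(W,x)=\frac1{\sqrt m}\sum_{r=1}^ma_r\sigma(w_r^\top x),\qquad \sigma(z)=\max\{z,0\},\qquad \sigma'(z)=\mathbb I\{z\ge0\}.$$

The initial weights $w_{0,r}\sim\mathcal N(0,\kappa^2I)$ and the uniform signs $a_r$ are independent. Only $W=(w_1,\dots,w_m)$ is trained.

**Definition 1** (Gram matrix; Du et al., 2019). Let $H^\infty_{kl}=\mathbb E_{w\sim\mathcal N(0,I)}[x_k^\top x_l\,\mathbb I\{w^\top x_k\ge0,\ w^\top x_l\ge0\}]$ and $\lambda_0=\lambda_{\min}(H^\infty)$.

**Assumption 1** (Normalization). We have $\|x_k\|=1$ and $|y_k|\le1$ for all $k$, and $0<\kappa\le1$.

**Assumption 2** (Non-degeneracy). We have $\lambda_0>0$.

**Note on Assumptions.** Dividing the labels and $\kappa$ by a common factor divides all weights by that factor, so the upper bounds of $1$ lose no generality. Assumption 2 is also needed in (1). As in (1), clients send the full Fisher. Throughout, $c$ and $C$, with or without subscripts, are positive absolute constants.

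**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $\delta\in(0,1)$, $\Lambda=\log\frac{2N}{\lambda_0\delta}$ and*

$$m\ge C_0\,\frac{\Lambda N^3}{\lambda_0^4\kappa^2}.\tag{3}$$

*With probability at least $1-\delta$ over the initialization, for all $0<\eta\le1/(6n)$ and all $K\ge0$,*

$$L(W^*)\le\underbrace{9(1-\eta\lambda_0)^K\log\frac{4N}{\delta}}_{\text{local optimization error}}+\underbrace{C\Lambda^3\left[\frac{N}{\lambda_0^4\kappa^2m}+\Big(\frac{N^3}{\lambda_0^4\kappa^2m}\Big)^2\right]}_{\text{Laplace approximation error}} .$$

**Corollary 1.** *In the setting of Theorem 1, let $\epsilon\in(0,1)$. Then $L(W^*)\le\epsilon$ with probability at least $1-\delta$ whenever*

$$m\ge\frac{C}{\lambda_0^4\kappa^2}\Big(\frac{\Lambda^3N}{\epsilon}+\frac{\Lambda^{3/2}N^3}{\sqrt\epsilon}\Big),\qquad K\ge\frac1{\eta\lambda_0}\log\frac{18\Lambda}{\epsilon}.$$

**Theorem 2.** *For every $M\ge2$, $n\ge1$ and $\lambda\in(0,c_1]$ there is a dataset of unit vectors in $\mathbb R^{N+1}$, with labels $\pm1$ and $\lambda_0=\lambda$, for which the following holds. Let $0<\kappa\le1$ and*

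$$m\ge C_1\,\frac{N^5\log^6(N/\lambda_0)}{\lambda_0^4\kappa^2}.$$

*With probability at least $0.9$, for all $0<\eta\le1/(6n)$ and all $K\ge2\log m/(\eta\lambda_0)$,*

$$L(W^*)\ge c\,\frac{N}{\lambda_0^4\kappa^2m}.$$

The proofs are in Appendix B.

**Takeaways.** The first term in the bracket of Theorem 1 dominates when $m\ge N^5/(\lambda_0^4\kappa^2)$, which includes all widths covered by (1). In the range of Theorem 2, the worst-case loss after sufficient local training is therefore

$$\tilde\Theta\Big(\frac{N}{\lambda_0^4\kappa^2m}\Big).$$

In particular, the order $1/m$ in (1) is correct, and the width in Corollary 1 is optimal as $\epsilon\to0$, up to the factor $\Lambda^3$. The larger step size also reduces the sufficient number of local steps from $\tilde O(N^2/\lambda_0^2)$ to $\tilde O(n/\lambda_0)$.

**Effect of Data Heterogeneity.** Theorem 1 holds for every assignment of samples to clients. In Theorem 2, all inputs lie in a small cap and each client has a constant label. The local problems are easy, and nearly all the work of separating the labels falls to the server. GD on the pooled data reaches zero loss in the limit at the same width (Lemma 2 with $M=1$). The lower bound is thus a cost of aggregation, and further local training does not remove it.

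## 4 Conclusion

We determined the worst-case training error of `FedFisher` for wide two-layer ReLU networks, up to logarithmic factors. We do not know the sharp error when $\lambda_0^4\kappa^2m$ is below $N^5$, or when the input dimension is fixed. Deeper networks and the diagonal and K-FAC approximations of the Fisher are also left for future work.

# Appendix

## A Additional Related Work

**Fisher-based Aggregation.** Liu et al. (2024) aggregate layer-wise Laplace posteriors in one round, and Chang et al. (2026) analyze Fisher-weighted aggregation over many rounds. We take the two-part error decomposition, and the expression of $\mathcal E_k$ through changed activations, from Jhunjhunwala et al. (2024). The view of (2) as an orthogonal projection appears there and in Tao et al. (2026).

**Convergence of Over-parameterized Networks.** We work in the framework of Du et al. (2019), which Huang et al. (2021) applied to multi-round FL. For centralized GD, Song and Yang (2019) used Bernstein and matrix Chernoff bounds to obtain width $\tilde O(N^4/\lambda_0^4)$, and less for well-spread inputs. Munteanu et al. (2022) obtained $\tilde O(N^2/\lambda_0^2)$ with a different initialization and scaling. These results do not bound an aggregation error.

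Our Lemma 2 follows the averaged-Jacobian and path-length arguments of Oymak and Soltanolkotabi (2019, 2020). The cubic width in (3) comes from estimating changes of activation in pairs in Lemma 1. Hermite expansions, used in Lemma 4, are a standard tool for neural kernels (Daniely et al., 2016). Lemma 5 uses the classical bracketing method of empirical process theory.

## B Proofs

### B.1 Proof of Theorem 1

#### B.1.1 Additional Notation and Basic Results

Write $H=H^\infty$, $\lambda=\lambda_0$, $G_{kl}=x_k^\top x_l=\cos\theta_{kl}$ and $\|v\|_H^2=v^\top Hv$. Since $H_{kk}=1/2$, we have

$$\lambda\le\tfrac12,\qquad \Lambda\ge\log(4N/\delta)>1,\qquad \sqrt\lambda\,\|v\|\le\|v\|_H\le\|v\|_1 .$$

Let $\mathbf f(W)=(f(W,x_k))_{k\in[N]}$ and $u=y-\mathbf f(W_0)$. Let $P_i$ be the projection onto the coordinates in $I_i$. We use the scales

$$B=\frac{3\sqrt{N\Lambda}}{\lambda},\quad S=10\sqrt N B,\quad R=\frac S{\sqrt m},\quad \tau=\frac R\kappa,\quad \varphi=\frac1{\kappa\sqrt{2\pi m}},\quad \omega=\frac{\sqrt N}{\lambda^2\kappa\sqrt m}.$$

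The bracket in Theorem 1 equals $\omega^2+N^4\omega^4$, and (3) says that $N^2\Lambda\omega^2\le1/C_0$. Substitution gives

$$\tau=30\lambda\sqrt{N\Lambda}\,\omega,\qquad \varphi B^2\le C\Lambda\sqrt N\omega,\qquad \nu:=\frac{\varphi S^2\tau}\lambda\le C\Lambda^{3/2}N^2\omega^2,\qquad \frac{SN\Lambda}m\le C\Lambda^{3/2}N\omega^2.\tag{4}$$

**Definition 2** (Admissible matrices). Given *gates* $D\in[0,1]^{N\times m}$, let $A\in\mathbb R^{N\times mp}$ have $(k,r)$ block $a_rD_{kr}x_k^\top/\sqrt m$. The gates $\mathbb I\{w_r^\top x_k\ge0\}$ give the Jacobian $A(W)$, and we write $A_0=A(W_0)$. We call $A$ *admissible* if its gate $D_{kr}$ agrees with that of $A_0$ whenever $|w_{0,r}^\top x_k|>R$.

**Claim 1** (Secant matrices). *Let $\mathcal B=\{W:\max_r\|w_r-w_{0,r}\|\le R\}$ and $W,W'\in\mathcal B$. Then $A(W)$ is admissible and $\mathbf f(W)=A(W)W$. Moreover, $\mathbf f(W')-\mathbf f(W)=\bar A(W'-W)$ for an admissible $\bar A$.*

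**Proof.** A pre-activation of magnitude greater than $R$ at $W_0$ keeps its sign throughout the convex set $\mathcal B$. Now use $\sigma(z)=z\sigma'(z)$ and $\sigma(z')-\sigma(z)=(z'-z)\int_0^1\sigma'(z+s(z'-z))\,ds$. ∎

**Claim 2** (Separation). *We have $\theta_{kl}\ge\lambda$ for $k\ne l$. The set $J_k=\{k\}\cup\{l:\theta_{kl}>\pi-\lambda/2\}$ has at most two elements, and $\sin\theta_{kl}\ge\lambda/4$ for $l\notin J_k$.*

**Proof.** We have $H_{kl}=(\pi-\theta_{kl})\cos\theta_{kl}/(2\pi)=\frac12-\ell(\theta_{kl})$, where

$$\ell(\theta)=\frac{1-\cos\theta}2+\frac{\theta\cos\theta}{2\pi}\in\Big[\frac\theta{2\pi},\,\theta\Big]\qquad(0\le\theta\le\pi).\tag{5}$$

Testing $H$ on the difference of two coordinate vectors gives $\lambda\le\ell(\theta_{kl})\le\theta_{kl}$. Hence at most one input is at angle less than $\lambda/2$ from $-x_k$. For $l\notin J_k$ we get $\sin\theta_{kl}\ge\sin(\lambda/2)\ge\lambda/4$. ∎

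We use two standard inequalities for i.i.d. $X_1,\dots,X_m$.

- **Bernstein** (Boucheron et al., 2013, Chapter 2). If $|X_r|\le b$, then with probability at least $1-2e^{-s}$,
$$\Big|\frac1m\sum_rX_r-\mathbb EX_1\Big|\le C\Big(\sqrt{\frac{bs\,\mathbb E|X_1|}m}+\frac{bs}m\Big).$$
- **Matrix Chernoff** (Tropp, 2012, Theorem 1.1). If the $X_r$ are $N\times N$ matrices with $0\preceq X_r\preceq bI$ and $\mathbb EX_r=I$, then $0.81I\preceq\frac1m\sum_rX_r\preceq1.21I$ with probability at least $1-2Ne^{-cm/b}$.

#### B.1.2 Key Lemmas

We assume (3) with $C_0$ sufficiently large. The first three lemmas control the initialization, the clients and the server.

**Lemma 1** (Initialization). *Let $\zeta=C(\tau+N\tau^2/\lambda+N\Lambda/m)$. There is an event $\mathcal G$ of probability at least $1-\delta/2$ on which $\|u\|\le3\sqrt{N\log(4N/\delta)}\le\lambda B$ and, for all admissible $A,A'$ and all $v$:*

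1. *$\|A-A'\|\le0.2\sqrt\lambda$;*
2. *$0.8\|v\|_H\le\|A^\top v\|\le1.2\|v\|_H$;*
3. *$\|AA'^\top-A_0A_0^\top\|\le2N\zeta$.*

**Proof.** For $Z\sim\mathcal N(0,\kappa^2)$ and an independent uniform sign $a$, we have $\mathbb Ee^{sa\sigma(Z)}\le\mathbb E\cosh(sZ)=e^{s^2\kappa^2/2}$. Hence $\max_k|f(W_0,x_k)|\le2\sqrt{\log(4N/\delta)}$ except with probability $\delta/8$. This gives the bound on $u$.

The matrix $A_0A_0^\top$ is an average of $m$ i.i.d. positive semi-definite matrices with mean $H$ and trace at most $N$. Conjugate by $H^{-1/2}$ and apply the matrix Chernoff bound with $b=N/\lambda$. Except with probability $\delta/8$,

$$0.9\|v\|_H\le\|A_0^\top v\|\le1.1\|v\|_H\quad\text{for all }v.\tag{6}$$

Let $\chi_{kr}=\mathbb I\{|w_{0,r}^\top x_k|\le R\}$ and $Y_{kl}=\frac1m\sum_r\chi_{kr}\chi_{lr}$. We always have $\mathbb EY_{kl}\le\tau$. For $l\notin J_k$, the density of $(w_{0,r}^\top x_k,w_{0,r}^\top x_l)/\kappa$ is at most $1/(2\pi\sin\theta_{kl})$, so $\mathbb EY_{kl}\le3\tau^2/\lambda$. Each row sum of $Y$ is thus an average of i.i.d. variables in $[0,N]$ with mean at most $2\tau+3N\tau^2/\lambda$. By Bernstein's inequality, all row sums are at most $\zeta$ except with probability $\delta/8$. Then $\|Y\|\le\zeta$, and

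$$\|(A-A_0)^\top v\|^2\le\frac1m\sum_r\Big(\sum_k|v_k|\chi_{kr}\Big)^2\le\zeta\|v\|^2 .$$

By (3) and (4), $\tau\le30\lambda/\sqrt{C_0N}$, so $\zeta\le\lambda/100$. Together with (6), this proves parts 1 and 2. For part 3, the $(k,l)$ entry of the difference has magnitude at most $Y_{kk}+Y_{ll}\le2\zeta$. ∎

Define the local residuals and their sums by

$$e_i(t)=P_i\big(y-\mathbf f(W_i(t))\big),\qquad \alpha_i=\eta\sum_{t<K}e_i(t)\in\mathbb R^N,\qquad \rho_k=\eta\sum_{t<K}\big|[e_{i(k)}(t)]_k\big| .$$

**Lemma 2** (Local training). *On $\mathcal G$, if $\eta\le1/(6n)$, all local iterates lie in $\mathcal B$ and*

$$\|e_i(t)\|^2\le(1-\eta\lambda)^t\|P_iu\|^2,\qquad \eta\sum_{t\ge0}\|e_i(t)\|_H\le\frac{2\|P_iu\|}{\sqrt\lambda}.$$

*Consequently $\|\alpha_i\|_H\le2\sqrt\lambda B$, $\|\rho\|\le2B$ and $\|\tilde W_i-W_0\|\le2.4\|P_iu\|/\sqrt\lambda$.*

**Proof.** We show by induction that $W_i(t+1)\in\mathcal B$ and

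$$\|e_i(t+1)\|^2\le\|e_i(t)\|^2-\eta\|e_i(t)\|_H^2.\tag{7}$$

If this holds at earlier times, then $\|e_i(s)\|\le(1-\eta\lambda/2)^s\|P_iu\|$ for $s\le t$. By time $t+1$, each neuron has therefore moved at most

$$\sqrt{n/m}\;\eta\sum_{s\le t}\|e_i(s)\|\le2\sqrt{N/m}\,B\le R .$$

Write $e=e_i(t)$ and $A=A(W_i(t))$. Claim 1 gives an admissible $\bar A$ with

$$e_i(t+1)=e-\eta P_i\bar AA^\top e.\tag{8}$$

By Lemma 1,

$$2\langle\bar A^\top e,A^\top e\rangle=\|\bar A^\top e\|^2+\|A^\top e\|^2-\|(\bar A-A)^\top e\|^2\ge1.24\|e\|_H^2 .$$

The rows of $\bar A$ have norm at most one, so $\|P_i\bar AA^\top e\|^2\le1.44n\|e\|_H^2$. Since $1.44\eta n\le0.24$, we obtain (7).

Inequality (7) implies $\|e_i(t)\|-\|e_i(t+1)\|\ge\frac12\eta\sqrt\lambda\,\|e_i(t)\|_H$, and summing proves the second bound. The consequences follow from the triangle inequality, $\sum_i\|P_iu\|^2\le\lambda^2B^2$ and Lemma 1(2). ∎

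Let $\tilde A$ be the admissible matrix whose $k$-th row is that of $A(\tilde W_{i(k)})$. Let $\bar W=\frac1M\sum_i\tilde W_i$.

**Lemma 3** (Server). *In the setting of Lemma 2, $\tilde AW^*=\tilde y$ and $W^*=\bar W+\tilde A^\top\beta$ for a vector $\beta$ with $\|\beta\|_H\le7\sqrt\lambda B$. Moreover, $W^*\in\mathcal B$.*

**Proof.** We have $\sum_iF_i(W-\tilde W_i)=\frac1n\tilde A^\top(\tilde AW-\tilde y)$, and $\tilde A^\top$ is injective. So $W^*$ is the orthogonal projection of $\bar W$ onto $\{W:\tilde AW=\tilde y\}$, and it has the stated form.

Compare $\tilde A$ with the secant matrix between $W_0$ and $\tilde W_i$. This gives

$$\|P_i(\tilde y-\tilde AW_0)\|=\|P_i\tilde A(\tilde W_i-W_0)\|\le\|P_iu-e_i(K)\|+0.2\sqrt\lambda\,\|\tilde W_i-W_0\|\le2.5\|P_iu\| .$$

Hence $W_0$ is within $2.5\lambda B/(0.8\sqrt\lambda)$ of the affine set. Also $\|\bar W-W_0\|\le2.4\sqrt\lambda B$. It follows that

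$$0.8\|\beta\|_H\le\|W^*-\bar W\|\le5.6\sqrt\lambda B .$$

Finally, $\sqrt m\,\|w_r^*-w_{0,r}\|\le\|\rho\|_1+\|\beta\|_1\le9\sqrt NB\le S$. ∎

The next two lemmas are the main new steps. For a fixed $k$, let $\xi$ be the projection of a $\mathcal N(0,\kappa^2I)$ vector onto $x_k^\perp$, and define

$$b_k(v,\xi)=\sum_{l\notin J_k}v_lG_{kl}\,\mathbb I\{\xi^\top x_l\ge0\}.$$

This is the displacement along $x_k$ that the samples outside $J_k$, weighted by $v$, give to a neuron on the hyperplane $x_k^\perp$.

**Lemma 4** (Restriction to a hyperplane). *For every $k$ and $v\in\mathbb R^N$,*

$$\mathbb E_\xi\,b_k(v,\xi)^2\le\frac{C\sqrt\Lambda}{\lambda}\|v\|_H^2 .$$

**Proof.** By scale invariance, take $\kappa=1$. Write $x_l=g_lx_k+s_l\hat x_l$, where $g_l=G_{kl}$, $s_l=\sin\theta_{kl}$ and, if $s_l>0$, $\hat x_l\perp x_k$ is a unit vector. Let $Z_l=\xi^\top\hat x_l$, and let $Z_0$ be an independent standard Gaussian. Set

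$$U_l=\mathbb I\{(\xi+Z_0x_k)^\top x_l\ge0\},\qquad V=\sum_{l=1}^Nv_lg_lU_l .$$

Since $V=x_k^\top\sum_lv_lU_lx_l$, we have $\mathbb EV^2\le\|v\|_H^2$.

Let $\psi_j$ be the orthonormal Hermite polynomials. We use the following standard identities (see O'Donnell, 2014, Chapter 11). For $g^2+s^2=1$,

$$\psi_j(gZ_0+sZ)=\sum_{q=0}^j\binom jq^{1/2}g^{j-q}s^q\,\psi_{j-q}(Z_0)\psi_q(Z).$$

Also $\mathbb E[\psi_q(Z_l)\psi_{q'}(Z_{l'})]=\mathbb I\{q=q'\}(\hat x_l^\top\hat x_{l'})^q$, and

$$\psi_{2j}(0)=\frac{(-1)^j(2j-1)!!}{\sqrt{(2j)!}},\qquad \mathbb I\{z\ge0\}=\frac12+\sum_{q\text{ odd}}\hat c_q\psi_q(z),\qquad \hat c_q=\frac{(-1)^{(q-1)/2}(q-2)!!}{\sqrt{2\pi\,q!}},$$

where the series converges in Gaussian $L^2$. In particular, $\psi_{2j}(0)^2\le(j+1)^{-1/2}$ and $\hat c_q^2\le Cq^{-3/2}$.

*Step 1: Low degrees.* Let $Q=\lceil384\Lambda/\lambda^2\rceil$. For a function $U$ of $(\xi,Z_0)$, define

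$$\Pi U(\xi)=\sum_{j=0}^Q\psi_{2j}(0)\,\mathbb E_{Z_0}[U\psi_{2j}(Z_0)].$$

The Cauchy–Schwarz and Bessel inequalities give

$$\mathbb E(\Pi V)^2\le C\sqrt Q\;\mathbb EV^2\le C\sqrt\Lambda\,\|v\|_H^2/\lambda.\tag{9}$$

*Step 2: The remainder.* For odd $q$, the formulas above yield

$$\psi_{2j}(0)\,\hat c_{2j+q}\binom{2j+q}q^{1/2}=\hat c_q\frac{(q/2)_j}{j!},$$

where $(\cdot)_j$ is the rising factorial. If $s_l>0$, the binomial series gives $\sum_{j\ge0}\frac{(q/2)_j}{j!}g_l^{2j}s_l^q=1$. Therefore

$$\Pi U_l=\frac12+\sum_{q\text{ odd}}\hat c_q(1-\mu_{ql})\psi_q(Z_l),\qquad \mu_{ql}=\sum_{j>Q}\frac{(q/2)_j}{j!}g_l^{2j}s_l^q\in[0,1].$$

If $s_l=0$, then $\Pi U_l=1/2$. In both cases $\mathbb E(\Pi U_l)^2\le1/2$. We can now write

$$b_k(v,\xi)=\Pi V-\sum_{l\in J_k}v_lg_l\Pi U_l+V',\qquad V'=\sum_{l\notin J_k}v_lg_l\sum_{q\text{ odd}}\hat c_q\mu_{ql}\psi_q(Z_l).$$

The middle sum has second moment at most $\|v\|^2$. Bounding the norm of a symmetric matrix by its largest absolute row sum gives

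$$\mathbb EV'^2\le\|v\|^2\sum_{q\text{ odd}}\hat c_q^2\,\max_{l\notin J_k}\sum_{l'\notin J_k}\mu_{ql'}\,|\hat x_l^\top\hat x_{l'}|^q.\tag{10}$$

*Step 3: Packing.* Put $z=1+s_l^2/2$, so that $1-zg_l^2\ge s_l^2/2$. Then

$$\mu_{ql}\le z^{-Q}s_l^q(1-zg_l^2)^{-q/2}\le\exp\big(q/2-Qs_l^2/3\big).$$

If $l\notin J_k$ and $s_l^2>3q/Q$, Claim 2 gives $\mu_{ql}\le e^{-Q\lambda^2/96}\le1/N$.

Fix $q$ and $l$ in (10). The inner summands that are at most $1/N$ contribute at most one in total. Every other index $l'$ satisfies

$$s_{l'}^2\le3q/Q\qquad\text{and}\qquad1-(\hat x_l^\top\hat x_{l'})^2\le2\Lambda/q .$$

The product of the left sides is the squared distance from $x_{l'}$ to the plane spanned by $x_k$ and $\hat x_l$. This distance is thus at most $\sqrt{6\Lambda/Q}\le\lambda/8$.

Project these points onto the plane and normalize them. Each moves by an angle of at most $\lambda/4$, so by Claim 2 the images are at angles at least $\lambda/2$ from each other. The operation does not decrease $|x_k^\top x_{l'}|$. Hence the images lie in two arcs around $\pm x_k$, each of length at most $\pi\min\{1,\sqrt{3q/Q}\}$. Their number is at most $2+C\lambda^{-1}\min\{1,\sqrt{q/Q}\}$. Thus

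$$\mathbb EV'^2\le C\|v\|^2\sum_{q\ge1}q^{-3/2}\Big(1+\frac{\min\{1,\sqrt{q/Q}\}}\lambda\Big)\le C\|v\|^2\Big(1+\frac{\log Q}{\lambda\sqrt Q}\Big)\le C\sqrt\Lambda\,\|v\|^2 .$$

Combining this with (9) and $\|v\|^2\le\|v\|_H^2/\lambda$ proves the lemma. ∎

To state the expansion, let $\gamma=\beta+\frac1M\sum_i\alpha_i$ and define

$$d_k=b_k(\gamma-\alpha_{i(k)},\xi),\qquad \Delta_k=\mathbb E_\xi|d_k|+|\beta_k|,\qquad \Gamma_k=-\frac{\beta_k}2\int_0^1\mathbb E_\xi|d_k+s\beta_k|\,ds,$$

$$h_k=1+\sum_{l\in J_k}\rho_l+\sum_{l\in J_k\setminus\{k\}}|\beta_l| .$$

Here $\xi$ is independent of the initialization, which $\mathbb E_\xi$ holds fixed. Note that $l\in J_k$ if and only if $k\in J_l$. On $\mathcal G$, Lemmas 2–4 give

$$\|\gamma\|_H\le9\sqrt\lambda B,\qquad \Delta_k\le C\Lambda^{1/4}B,\qquad h_k\le11B,\qquad \|h\|\le12B.\tag{11}$$

**Lemma 5** (Expansion of the Laplace error). *With probability at least $1-\delta$, the event $\mathcal G$ holds and, for all $\eta\le1/(6n)$, $K$ and $k$,*

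$$|\mathcal E_k-\varphi\Gamma_k|\le C\varphi h_k(\Delta_k+h_k)+\Upsilon,\qquad \Upsilon=C\Lambda^{3/2}\big(N\omega^{3/2}+N^2\omega^2\big).$$

**Proof.** Training makes the neurons dependent. We handle this by enclosing the contribution of each neuron between two functions from a fixed finite family.

Fix $k$, abbreviate $b(v)=b_k(v,\xi)$, and write $w_{0,r}=\xi_r+z_rx_k/\sqrt m$ with $\xi_r\perp x_k$. The triples $(z_r,\xi_r,a_r)$ are i.i.d. copies of a triple $(z,\xi,a)$ with independent components. The density of $z$ is $\varphi e^{-z^2/(2\kappa^2m)}$.

*Step 1: A finite family.* Let $\Theta$ be the set of tuples $(\alpha',\gamma',g',\beta',h')\in(\mathbb R^N)^3\times\mathbb R^2$ whose coordinates lie in $\frac1{2N}\mathbb Z$ and satisfy

$$g'\ge0,\qquad h'\ge0,\qquad \|\alpha'\|_H,\|\gamma'\|_H\le10\sqrt\lambda B,\qquad \|g'\|,|\beta'|,h'\le12B .$$

Then $|\Theta|\le(CNB)^{3N+2}\le e^{CN\Lambda}$. For a fixed tuple, put

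$$\hat z=z+a\,b(\alpha'),\qquad d'=b(\gamma'-\alpha'),\qquad \varepsilon=h'+\sum_{l\notin J_k}g'_l\,\mathbb I\{|\xi^\top x_l|\le2R\},$$

$$\Psi(s)=\sigma\big(s-\hat z-a(d'+\beta')\big)\mathbb I\{\hat z\ge-s\}+\sigma(s+\hat z+ad')\,\mathbb I\{\hat z<s\},\qquad X^\pm=a\Psi(\pm a\varepsilon).$$

The function $\Psi$ is nonnegative and nondecreasing in $s\in\mathbb R$. Each of $|b(\alpha')|$, $|d'|$, $|\beta'|$ and $\varepsilon$ is at most $CS$. Hence $|X^\pm|\le\Psi(\varepsilon)\le CS$, and $\Psi(\varepsilon)=0$ unless $|z|\le CS$. By Claim 2, $\xi^\top x_l$ has standard deviation at least $\kappa\lambda/4$ for $l\notin J_k$, so

$$\mathbb E(\varepsilon-h')\le CS\tau/\lambda.\tag{12}$$

*Step 2: Means.* Direct integration gives

$$\int_{\mathbb R}\Psi(s)\,dz=\tfrac12\sigma\big(2s-a(d'+\beta')\big)^2+\tfrac12\sigma(2s+ad')^2.\tag{13}$$

Set $s=0$, multiply by $a$, and average over $a$ and $\xi$. The result is

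$$\Gamma':=\tfrac14\mathbb E_\xi\big[d'|d'|-(d'+\beta')|d'+\beta'|\big]=-\frac{\beta'}2\int_0^1\mathbb E_\xi|d'+s\beta'|\,ds.\tag{14}$$

This is where the terms quadratic in $d'$ cancel.

Replacing $s=0$ by $s=\pm\varepsilon$ changes (13) by at most $4\varepsilon(|d'|+|\beta'|+\varepsilon)$. On $|z|\le CS$, the density of $z$ differs from $\varphi$ by at most $C\varphi\tau^2$. This contributes at most $C\varphi\tau^2S^2\le C\nu$ to the mean. Using (12), we obtain

$$|\mathbb EX^\pm-\varphi\Gamma'|\le C\varphi h'\big(\mathbb E|d'|+|\beta'|+h'\big)+C\nu.\tag{15}$$

*Step 3: Concentration.* By (13), (12), Lemma 4 and (4),

$$\mathbb E|X^\pm|\le C\varphi\,\mathbb E(|d'|+|\beta'|+\varepsilon)^2\le C(\varphi\sqrt\Lambda B^2+\nu)\le C\Lambda^{3/2}\big(\sqrt N\omega+N^2\omega^2\big).$$

Apply Bernstein's inequality with range $CS$ and $s=CN\Lambda$, and use the last bound in (4). By a union bound, with probability at least $1-\delta/2$,

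$$\Big|\frac1m\sum_rX^\pm(z_r,\xi_r,a_r)-\mathbb EX^\pm\Big|\le C\Lambda^{3/2}\big(N\omega^{3/2}+N^2\omega^2\big)\tag{16}$$

for every $k$, every tuple in $\Theta$ and both signs. We work on the intersection of this event with $\mathcal G$. Neither event depends on $\eta$ or $K$.

*Step 4: Enclosing the trained neurons.* Let $i=i(k)$, $\tilde z_r=\sqrt m\,x_k^\top\tilde w_{i,r}$ and $z_r^*=\sqrt m\,x_k^\top w_r^*$. Since $\tilde y=\tilde AW^*$,

$$\mathcal E_k=\frac1m\sum_ra_rT_r,\qquad T_r=\sigma(-z_r^*)\mathbb I\{\tilde z_r\ge0\}+\sigma(z_r^*)\mathbb I\{\tilde z_r<0\}.$$

Round every coordinate of $(\alpha_i,\gamma,\rho+|\beta|,\beta_k,h_k)$ up to $\frac1{2N}\mathbb Z$. Each of the five entries changes by at most $1/2$ in $\ell_1$ norm. By Lemmas 2 and 3 and (11), the rounded tuple belongs to $\Theta$. For this tuple we claim that

$$\Psi(-\varepsilon)\le T_r\le\Psi(\varepsilon)\quad\text{at }(z_r,\xi_r,a_r),\text{ for every }r.\tag{17}$$

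Suppose first that $|z_r|>S$. Then $T_r=0$, because $\tilde W_i,W^*\in\mathcal B$. Both $|b(\alpha')|$ and $|b(\gamma')|+|\beta'|$ are at most $9\sqrt NB+1\le S$, so $\Psi(0)=0$ as well. Monotonicity gives (17).

Now suppose that $|z_r|\le S$. Let $D^{j,t}$ and $\tilde D$ be the gates of $A(W_j(t))$ and $\tilde A$. The update rules give

$$\tilde z_r=z_r+a_r\eta\sum_{t<K}\sum_l[e_i(t)]_lD^{i,t}_{lr}G_{kl},$$

$$z_r^*=z_r+\frac{a_r\eta}M\sum_{j=1}^M\sum_{t<K}\sum_l[e_j(t)]_lD^{j,t}_{lr}G_{kl}+a_r\sum_l\beta_l\tilde D_{lr}G_{kl}.$$

We have $\|w_{0,r}-\xi_r\|\le R$. So if $|\xi_r^\top x_l|>2R$, every admissible gate at $(l,r)$ equals $\mathbb I\{\xi_r^\top x_l\ge0\}$.

In the two formulas, replace all gates with $l\notin J_k$ by this indicator. Keep the term $\beta_k\tilde D_{kr}=\beta_k\mathbb I\{\tilde z_r\ge0\}$, and drop the other terms with $l\in J_k$. The replacements cost at most $\varepsilon-h'$. The dropped terms cost at most $h_k-1$, and rounding costs at most $1$. Hence

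$$|\tilde z_r-\hat z|\le\varepsilon,\qquad \big|z_r^*-\hat z-a_r(d'+\beta'\mathbb I\{\tilde z_r\ge0\})\big|\le\varepsilon .$$

Comparing each summand of $T_r$ with the corresponding summand of $\Psi$ proves (17).

It follows that $X^-\le a_rT_r\le X^+$ for every neuron. Average over $r$ and apply (15) and (16). To undo the rounding, note that $|d'-d_k|\le1$, $|\beta'-\beta_k|\le1$ and $h'\le2h_k$. The first expression in (14) then gives $|\Gamma'-\Gamma_k|\le C(\Delta_k+1)$. Since $h_k\ge1$, the lemma follows. ∎

#### B.1.3 Proof of Theorem 1 and Corollary 1

Work on the event of Lemma 5. Since $|\Gamma_k|\le|\beta_k|\Delta_k/2$, the bounds in (11) give

$$|\mathcal E_k|\le C\varphi\Lambda^{1/4}B\,(|\beta_k|+h_k)+\Upsilon .$$

Now use $\|\beta\|\le7B$, $\|h\|\le12B$, (4) and $2N^2\omega^3\le\omega^2+N^4\omega^4$. We obtain

$$\frac{\|\mathcal E\|^2}N\le\frac{C\sqrt\Lambda\,\varphi^2B^4}N+2\Upsilon^2\le C\Lambda^3\big(\omega^2+N^4\omega^4\big).$$

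By Lemmas 1 and 2, $\|\tilde y-y\|^2\le9N(1-\eta\lambda)^K\log(4N/\delta)$. Theorem 1 follows from

$$L(W^*)\le\frac{\|\tilde y-y\|^2+\|\mathcal E\|^2}{N}.$$

The choices in Corollary 1 imply (3) and make each of the two errors at most $\epsilon/2$. ∎

### B.2 Proof of Theorem 2

#### B.2.1 Construction and Basic Results

The function $\ell$ in (5) is continuous, with $\ell(0)=0$ and $\ell(\pi/2)=1/2$. Choose $\theta\in(0,\pi/2)$ with $\ell(\theta)=\lambda$. Then $\theta\le2\pi\lambda$, so $g:=\cos\theta\ge1/2$ if $c_1$ is small. For an orthonormal basis $o_0,\dots,o_N$ of $\mathbb R^{N+1}$, set

$$x_k=\sqrt g\,o_0+\sqrt{1-g}\,o_k,\qquad y_k=(-1)^{i(k)} .$$

Then $H=\lambda I+(\frac12-\lambda)\mathbf 1\mathbf 1^\top$, so $\lambda_0=\lambda$. Also $J_k=\{k\}$ for every $k$.

Let $P_\perp$ be the orthogonal projection onto $\mathbf 1^\perp$, so that $P_\perp H=\lambda P_\perp$. Since $M\ge2$, the mean label has magnitude at most $1/3$. Hence $\|P_\perp y\|\ge0.94\sqrt N$.

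Take $\delta=1/20$. For large $C_1$, the width assumption implies (3) and $\omega\le CC_1^{-1/2}\Lambda^{-3}N^{-2}$. By (4), it follows that

$$\Upsilon\le CC_1^{-1/4}\omega,\qquad 2N\zeta\le\lambda/4.\tag{18}$$

Let $f_0=\mathbf f(W_0)$ and $f_0^\circ=f_0-f(W_0,x_1)\mathbf 1$. Independence of the neurons gives

$$\mathbb E\|f_0\|^2\le N,\qquad \mathbb E\|f_0^\circ\|^2\le N\theta^2,\qquad \mathbb E\|A_0A_0^\top-H\|_F^2\le N^2/m .$$

Apply Markov's inequality to each with failure probability $0.01$, and use Lemma 1(3). With probability at least $0.9$, the event of Lemma 5 holds together with

$$\|u\|\le C\sqrt N,\qquad \|f_0^\circ\|\le C\lambda\sqrt N,\qquad \|AA'^\top-H\|\le\lambda/2\ \text{ for all admissible }A,A'.\tag{19}$$

We work on this event. By Lemma 2 and the assumption on $K$,

$$\|\tilde y-y\|\le C\sqrt N/m.\tag{20}$$

#### B.2.2 Key Lemmas

The first lemma shows that the server's coefficients are much larger than those of the clients.

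**Lemma 6.** *If $c_1$ is small and $C_1$ is large, then $\|\rho\|,\|h\|\le C\sqrt N$ and $\|\beta\|\ge\sqrt N/(2\lambda)$.*

**Proof.** Let $\Sigma_i=\eta\sum_{t\ge0}\|e_i(t)\|$, which is finite by Lemma 2, and let $\Sigma^2=\sum_i\Sigma_i^2$. On $\mathbb R^{I_i}$, the matrix $H_i=P_iHP_i$ has an eigenvalue in $[1/2,n/2]$ on constant vectors. It equals $\lambda I$ on their orthogonal complement. The labels are constant on $I_i$, so the component of $P_iu$ in this complement has norm at most $\|P_if_0^\circ\|$.

By (8) and (19),

$$\|e_i(t+1)-(I-\eta H_i)e_i(t)\|\le\tfrac12\eta\lambda\|e_i(t)\| .$$

Unrolling this recursion and summing the geometric series gives

$$\Sigma_i\le2\|P_iu\|+\|P_if_0^\circ\|/\lambda+\Sigma_i/2 .$$

Hence $\|\rho\|\le\Sigma\le C\sqrt N$. Since $h_k=1+\rho_k$, we also have $\|h\|\le C\sqrt N$.

For every admissible $A$, (19) gives $\|A(\tilde W_i-W_0)-H\alpha_i\|\le\lambda\Sigma_i/2$. Apply this to $\tilde A$ and to the secant matrix between $W_0$ and $\tilde W_i$. Using $\|P_\perp H\alpha_i\|\le\lambda\Sigma_i$, we get

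$$\|(\tilde y-\tilde AW_0)-(\tilde y-f_0)\|\le\lambda\Sigma,\qquad \|P_\perp\tilde A(\bar W-W_0)\|\le\tfrac32\lambda\Sigma .$$

By Lemma 3, $\tilde A\tilde A^\top\beta=(\tilde y-\tilde AW_0)-\tilde A(\bar W-W_0)$. Applying $P_\perp$ and using (19) and (20) gives

$$\tfrac32\lambda\|\beta\|\ge\|P_\perp y\|-\|\tilde y-y\|-\|f_0^\circ\|-\tfrac52\lambda\Sigma\ge(0.94-C/m-C\lambda)\sqrt N\ge\tfrac34\sqrt N .\qquad∎$$

**Lemma 7.** *If $c_1$ is small and $C_1$ is large, then $\Delta_k\ge c\|\beta\|$ and $|\Gamma_k|\ge|\beta_k|\Delta_k/16$ for every $k$.*

**Proof.** Let $v$ be $\gamma-\alpha_{i(k)}$ with its $k$-th coordinate set to zero. Then $d_k=g\sum_{l\ne k}v_l\mathbb I\{\xi^\top x_l\ge0\}$. The variables $(\xi^\top x_l)_{l\ne k}$ have the joint law of $\kappa\sqrt{1-g}\,(\sqrt g\,Z+Z_l')$, where $Z$ and the $Z'_l$ are independent standard Gaussians.

Condition on a value of $Z$ in $[-1,1]$. The indicators are then i.i.d., with success probability in $[0.15,0.85]$. Let $X$ be the difference of two conditionally independent copies of $d_k$. It is a sum of independent symmetric terms, with $\mathbb EX^2\ge c\|v\|^2$ and $\mathbb EX^4\le3\|v\|^4$. Hölder's inequality gives

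$$\mathbb E|X|\ge(\mathbb EX^2)^{3/2}/(\mathbb EX^4)^{1/2}\ge c\|v\|$$

when $v\ne0$. By the triangle inequality and averaging over $Z$, we get $\mathbb E_\xi|d_k|\ge c\|v\|$.

Since $\|\gamma-\alpha_{i(k)}-\beta\|\le\|\rho\|$, it follows that $\Delta_k\ge c(\|\beta\|-\|\rho\|)$. By Lemma 6, $\|\rho\|\le C\lambda\|\beta\|\le\|\beta\|/2$. This proves the first claim.

The second claim follows from the definition of $\Gamma_k$ and the inequality

$$\int_0^1|d+sb|\,ds\ge\frac{|d|+|d+b|}4\ge\frac{|d|+|b|}8\qquad(d,b\in\mathbb R).\qquad∎$$

#### B.2.3 Proof of Theorem 2

Let $\mathcal I=\{k:|\beta_k|\ge C_2h_k\}$, where $C_2$ is large compared with the constant in Lemma 5. For $k\in\mathcal I$ we have $h_k\le|\beta_k|/C_2\le\Delta_k$. Lemmas 5 and 7 then give

$$|\mathcal E_k|\ge\frac{\varphi|\beta_k|\Delta_k}{32}-\Upsilon\ge c\varphi|\beta_k|\,\|\beta\|-\Upsilon .$$

If $c_1$ is small, Lemma 6 gives $\sum_{k\notin\mathcal I}\beta_k^2\le C_2^2\|h\|^2\le\|\beta\|^2/2$. Taking the Euclidean norm over $\mathcal I$ and using (18), we obtain

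$$\|\mathcal E\|\ge c\varphi\|\beta\|^2-\sqrt N\,\Upsilon\ge\big(c-CC_1^{-1/4}\big)\sqrt N\omega .$$

Since $\omega\ge m^{-1/2}$, (20) gives $\|\tilde y-y\|\le C\sqrt N\omega/\sqrt m$. For $C_1$ sufficiently large, we conclude that

$$L(W^*)\ge\frac{\big(\|\mathcal E\|-\|\tilde y-y\|\big)^2}{2N}\ge c\,\omega^2=\frac{cN}{\lambda_0^4\kappa^2m}.\qquad∎$$
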